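\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\ZZ}{\mathbb{Z}}

\title{\bf\Large WORST CASE TIME AND COMPLEXITY OF THE SIMULTANEOUS CONTROL OF TWO LEVEL QUANTUM SYSTEMS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how much time may be needed to bring $N$ uncoupled qubits, each with a nonzero drift and its own bounded control orthogonal to the drift, to prescribed elements of $SU(2)$ at the same instant. For identical qubits we find the worst case time in closed form, for every $N\geq 2$ and every control bound. For arbitrary nonzero Larmor frequencies and arbitrary bounds we give an upper estimate, which is exact up to one period of the drift when the frequencies are equal. We also prove that, for rational data written in binary, the minimum time is NP-hard to approximate within an almost exponential factor, even if one qubit performs a phase gate and the others perform the identity. For phase gates and a common bound, the decision problem is NP-complete, and it is solvable in polynomial time for each fixed $N$.
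\end{abstract}

\section{Introduction}

In \cite{AD}, Albertini and D'Alessandro considered $N$ two level quantum systems ({\it qubits}), each having a drift and an independent control field, bounded in norm and orthogonal to the drift. All the systems are required to be at their final conditions at one common time. Because of the drift, a qubit which arrives early cannot always wait for the others. The minimum common time may therefore exceed all the individual minimum times, which were found in \cite{AD0}, \cite{Rom}. The paper \cite{AD} describes the sets reachable at an exact time, and derives from them an algorithm which postpones the final time until it suits every qubit.

It is natural to ask {\it how much this synchronization can cost}. Suppose that the qubits have the same Larmor frequency $\nu\neq0$ and the same control bound $\gamma$, and let $D$ be the supremum of the minimum time over all final conditions. For one qubit, $D$ was computed by Romano \cite{Rom}. With weak controls it is close to $\frac{\pi}{2\gamma}$. This is half of the value $\frac{\pi}{\gamma}$ for a driftless qubit, since the drift produces the diagonal operators at almost no cost. For $N\geq2$, the results of \cite{AD}, \cite{Rom} place $D$ between the one qubit value and $\frac{\pi}{\gamma}$. We are not aware of a better estimate.

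Our first goal is to determine $D$. With $\alpha:=\arctan(\gamma/|\nu|)$ and $N\geq2$, we prove that
\[
D=\frac{\pi}{\gamma}\,\sin\left((N+1)\alpha+\arccos\frac{\sin\alpha}{\sin N\alpha}\right)
\]
if $(N+1)\alpha<\frac{\pi}{2}$ and $\sin N\alpha\,\sin(N+1)\alpha<\sin\alpha$, and that $D=\frac{\pi}{\gamma}$ otherwise. For fixed $N$ and weak controls, this gives $D\sim\frac{\pi}{\gamma}\sqrt{1-1/N^2}$. Moreover, about $\sqrt{|\nu|/\gamma}$ qubits are enough to cancel the advantage of the drift {\it exactly}. We also give a bound for qubits with different parameters.

Our second goal is to determine the cost of {\it computing} the minimum time. The qubits do not interact, and the problem for each of them is solved explicitly, so one might expect this to be easy. With different Larmor frequencies, and an input of binary length $\ell$, it is in fact NP-hard to approximate the minimum time within $2^{\ell^{1-\epsilon}}$, for any fixed $\epsilon\in(0,1)$. The hard instances involve only phase gates and a common bound. They use many qubits and very large ratios between frequency and bound, and we show that, within this class, removing either feature makes the decision problem polynomial.

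Time optimal control of two uncoupled qubits by a {\it common} field, which is a different problem, was studied in \cite{RD}, \cite{Ji}. Hardness results for other quantum control problems were obtained from Diophantine equations in \cite{BP}. The hardness results closest to ours concern simultaneous Diophantine approximation with an integer denominator and a fixed tolerance \cite{Lag}, \cite{ER}, and our reduction is in their spirit. Here, however, time is continuous, and the tolerance is dictated by the dynamics and grows with time. Our bound for different qubits adapts the measure argument behind a theorem of Schoenberg \cite{Sch} on linear motions in a torus.

The plan is the following. In section \ref{model} we state the problem and extract from \cite{AD} a test for reachability which involves only a phase. In section \ref{identical} we prove the formula for $D$. Section \ref{different} treats different qubits and the limit of weak controls, where the lonely runner problem appears. Section \ref{complexity} contains the results on complexity. The test of section \ref{model} is proved in the appendix.

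\section{The synchronization problem for $N$ two level quantum systems}\label{model}

For $j=1,\ldots,N$, consider the Schr\"odinger operator equation on $SU(2)$,
\begin{equation}\label{sys}
\dot X_j=\begin{pmatrix} i\nu_j & u_j\\ -\bar u_j & -i\nu_j\end{pmatrix}X_j,
\qquad X_j(0)={\bf 1},\qquad |u_j(t)|\leq\gamma_j .
\end{equation}
The controls $u_j$ are complex valued and measurable, the bounds $\gamma_j$ are positive, and the {\it Larmor frequencies} $\nu_j$ are real and, throughout the paper, nonzero.\footnote{Our time is the variable $t=\tau/2$ of \cite{AD}, where the Larmor frequencies are normalized to $1$. We keep them in the equations, because rescaling time separately for each system does not preserve a common final time.} Let ${\cal R}_j(T)$ be the set reachable by system $j$ at exactly time $T$. Given final conditions $X_{f,1},\ldots,X_{f,N}\in SU(2)$, we call $T\geq0$ {\bf admissible} if $X_{f,j}\in{\cal R}_j(T)$ for every $j$. The admissible times form a closed set, since the controls enter affinely and take values in compact convex sets. The {\bf synchronization time} $T_s$ is the smallest admissible time, and the {\bf worst case time} is
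\[
D:=\sup_{X_{f,1},\ldots,X_{f,N}}T_s .
\]

We recall the description of the reachable sets, omitting the index $j$. Define
\[
h(s):=\sqrt{\pi^2-s^2}\quad\text{for }0\leq s\leq\pi,\qquad h(s):=0\quad\text{for }s\geq\pi .
\]
For $0<s<\pi$, the curve ${\cal F}_s$ given by
\begin{equation}\label{front}
z(p)=e^{ip}\Big(\cos q-i\,\frac{p}{q}\sin q\Big),\qquad q:=\sqrt{p^2+s^2},\qquad |p|\leq h(s),
\end{equation}
is a simple arc which divides the unit disc into two parts. Let $\Omega_s$ be the closed part containing the point $1$. Let $\Omega_0:=\{1\}$, and let $\Omega_s$ be the whole disc for $s\geq\pi$. If $P_f$ is the $(1,1)$ entry of $X_f$, then Theorem 1 of \cite{AD} and its corollary give
\begin{equation}\label{reach}
X_f\in{\cal R}(T)\iff e^{-i\nu T}P_f\in\Omega_{\gamma T}.
\end{equation}
(The corollary is stated for $\nu=1$. It comes from the change of variables $U={\rm diag}(e^{-i\nu t},e^{i\nu t})X$, which removes the drift and preserves the bound for every $\nu$.)

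Write $P_f=-re^{i\chi}$ with $0\leq r\leq1$, where $\chi$ is arbitrary if $r=0$. The case $r=1$ corresponds to diagonal final conditions, or {\it phase gates}. Let $\|x\|$ be the distance from $x$ to $2\pi\ZZ$, and consider the inequality
\begin{equation}\label{block}
\|\nu T-\chi\|<h(\gamma T).
\end{equation}
The next lemma, proved in the appendix, contains all the geometry we shall use. It shows that from time $\frac{\pi}{2\gamma}$ on, the phase gates are the most difficult final conditions.

\begin{lemma}\label{test}\leavevmode
\begin{enumerate}
\item If $r=1$, then $X_f\notin{\cal R}(T)$ if and only if (\ref{block}) holds.
\item For any $r$, if $\gamma T\geq\frac{\pi}{2}$ and $X_f\notin{\cal R}(T)$, then (\ref{block}) holds.
\item If $r=0$ and $\gamma T<\frac{\pi}{2}$, then $X_f\notin{\cal R}(T)$.
\end{enumerate}
\end{lemma}

\section{The worst case time for $N$ identical qubits}\label{identical}

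In this section $|\nu_j|=\nu>0$ and $\gamma_j=\gamma$ for every $j$, and $\alpha:=\arctan(\gamma/\nu)$.

\begin{theorem}\label{exact}
Let $N\geq2$. If
\begin{equation}\label{cond}
(N+1)\alpha<\frac{\pi}{2}\qquad\text{and}\qquad \sin N\alpha\,\sin(N+1)\alpha<\sin\alpha,
\end{equation}
then
\begin{equation}\label{formula}
D=\frac{\pi}{\gamma}\,\sin\left((N+1)\alpha+\arccos\frac{\sin\alpha}{\sin N\alpha}\right)<\frac{\pi}{\gamma}.
\end{equation}
Otherwise $D=\frac{\pi}{\gamma}$. In both cases, $D$ is also the supremum of $T_s$ over diagonal final conditions.
\end{theorem}

Expanding (\ref{formula}) and (\ref{cond}) for small $\alpha$, we obtain

\begin{corollary}\label{asym}
Fix $\nu$ and let $\gamma\to0^+$. For each fixed $N\geq2$,
\[
D=\frac{\pi}{\gamma}\sqrt{1-\frac{1}{N^2}}+\frac{\pi}{\nu}\Big(1+\frac1N\Big)+O(\gamma).
\]
The smallest $N\geq2$ for which $D=\frac{\pi}{\gamma}$ is $\sqrt{\nu/\gamma}+O(1)$.
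\end{corollary}

\begin{remark}
Take $\nu=1$ and $\gamma=0.1$. One qubit has $D<22$ (cf. Theorem \ref{general} below). Two qubits have $D\approx30.61$. Three or more have exactly the driftless value $10\pi\approx31.42$.
\end{remark}

To prove Theorem \ref{exact} we change the time variable. We may assume $\nu_j=\nu$, since in (\ref{block}) a change of sign of $\nu_j$ amounts to a change of sign of $\chi_j$. Write
\begin{equation}\label{theta}
T=\frac{\pi}{\gamma}\sin\theta,\qquad 0\leq\theta\leq\frac{\pi}{2}.
\end{equation}
Then $h(\gamma T)=\pi\cos\theta$ and $\nu T\pm h(\gamma T)=\frac{\pi}{\sin\alpha}\sin(\theta\pm\alpha)$. Therefore (\ref{block}) holds for qubit $j$ if and only if the open interval
\[
W(\theta):=\big(\sin(\theta-\alpha),\,\sin(\theta+\alpha)\big)
\]
meets the arithmetic progression\footnote{The times satisfying (\ref{block}) form parallel chords of an ellipse, and (\ref{theta}) turns the passage from one end of a chord to the other into a rotation. The same device is classical for the Dirichlet problem for the wave equation in an ellipse (cf. \cite{John}).}
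\[
E_j:=\frac{\chi_j}{\pi}\sin\alpha+(2\sin\alpha)\ZZ .
\]
The interval $W(\theta)$ has length $2\sin\alpha\cos\theta$, and every progression with step $2\sin\alpha$ comes from a diagonal final condition. Let $E:=E_1\cup\cdots\cup E_N$. By Lemma \ref{test}, for diagonal final conditions, $T$ is inadmissible exactly when $W(\theta)$ meets $E$. For arbitrary final conditions, $W(\theta)$ meets $E$ whenever $T$ is inadmissible and $\theta\geq\frac{\pi}{6}$.

The following lemma constructs the slow final conditions.

\begin{lemma}\label{slow}
Let $-\alpha<\phi\leq\frac{\pi}{2}-\alpha$, and assume that
\[
\text{(i) }\ \phi<(2N-1)\alpha\qquad\text{or}\qquad\text{(ii) }\ \sin N\alpha\,\cos(\phi-N\alpha)>\sin\alpha .
\]
Then there are diagonal final conditions with $T_s\geq\frac{\pi}{\gamma}\sin(\phi+\alpha)$.
\end{lemma}

\begin{proof}
For $0<\alpha'<\alpha$ and $k=0,\ldots,N$, let $\phi_k:=\phi-2k\alpha'$ and $x_k:=\sin\phi_k$. Take $\alpha'$ so close to $\alpha$ that $\phi_{N-1}-\alpha<0$ in case (i), and
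\begin{equation}\label{span}
x_0-x_N=2\sin N\alpha'\,\cos(\phi-N\alpha')>2\sin\alpha
\end{equation}
in case (ii). Choose $E=\{x_0,\ldots,x_{N-1}\}+(2\sin\alpha)\ZZ$. We have to show that $W(\theta)$ meets $E$ for $0\leq\theta<\phi+\alpha$.

If $\theta>\phi_{N-1}-\alpha$, then, since $\alpha'<\alpha$, there is $k\leq N-1$ with $|\theta-\phi_k|<\alpha$. For this $k$,
\[
-\frac{\pi}{2}<\theta-\alpha<\phi_k<\theta+\alpha<\phi_k+2\alpha\leq\pi-\phi_k,
\]
which gives $x_k\in W(\theta)$. This settles case (i).

In case (ii) it remains to consider $0\leq\theta\leq\phi_{N-1}-\alpha$. For $k\leq N-1$ we then have $\theta<\phi_k-\alpha'<\frac{\pi}{2}$, so that
\[
0<x_k-x_{k+1}=2\sin\alpha'\cos(\phi_k-\alpha')<2\sin\alpha\cos\theta .
\]
By (\ref{span}), the interval $[x_0-2\sin\alpha,x_0]$, whose endpoints are in $E$, is contained in $[x_N,x_0]$. Hence $E$ divides it into pieces shorter than $W(\theta)$. Since $E$ has period $2\sin\alpha$, all the gaps of $E$ are shorter than $W(\theta)$, and so $W(\theta)$ meets $E$.
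\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
Assume first that (\ref{cond}) fails, and take $\phi$ slightly smaller than $\frac{\pi}{2}-\alpha$. If $2N\alpha\geq\frac{\pi}{2}$, then (i) holds. If not, then $(N+1)\alpha<\frac{\pi}{2}$, so it is the second inequality in (\ref{cond}) which fails. We may take $\phi>N\alpha$, and
\[
\sin N\alpha\,\cos(\phi-N\alpha)>\sin N\alpha\,\sin(N+1)\alpha\geq\sin\alpha,
\]
which is (ii). Letting $\phi\to\frac{\pi}{2}-\alpha$ in Lemma \ref{slow}, we get $D\geq\frac{\pi}{\gamma}$. Equality follows, since $\frac{\pi}{\gamma}$ is always admissible by (\ref{reach}).

From now on assume (\ref{cond}), and let
\[
\beta:=\arccos\frac{\sin\alpha}{\sin N\alpha}\in\Big(0,\frac{\pi}{2}\Big),\qquad \Theta:=\beta+(N+1)\alpha .
\]
The second inequality in (\ref{cond}) reads $\cos\beta>\sin(N+1)\alpha$, that is, $\Theta<\frac{\pi}{2}$. Every $\phi\in(N\alpha,N\alpha+\beta)$ satisfies (ii). Letting $\phi\to N\alpha+\beta$, we get $D\geq\frac{\pi}{\gamma}\sin\Theta$.

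For the opposite inequality, we first check that
\begin{equation}\label{late}
\Theta-2N\alpha>\frac{\pi}{6}.
\end{equation}
With $\delta:=\frac{\pi}{2}-\beta$ we have $(N+1)\alpha<\delta$, and so
\[
\Theta-2N\alpha=\frac{\pi}{2}-\delta-(N-1)\alpha>\frac{\pi}{2}-\frac{2N}{N+1}\,\delta .
\]
If $N=2$, then $\alpha<\frac{\pi}{6}$ and $\sin\delta=\frac{1}{2\cos\alpha}<\frac{1}{\sqrt3}$, so $\delta<\frac{\pi}{4}$. If $N\geq3$, then $\alpha<\frac{\pi}{8}$ and $\sin\delta\leq\frac{\sin\alpha}{\sin3\alpha}=\frac{1}{1+2\cos2\alpha}<\frac12$, so $\delta<\frac{\pi}{6}$. In both cases (\ref{late}) follows.

Now take arbitrary final conditions and suppose, for contradiction, that $T_s>\frac{\pi}{\gamma}\sin\Theta$. Then $W(\theta)$ meets $E$ for every $\theta\in[\frac{\pi}{6},\Theta]$. Starting from $\theta_0:=\Theta$, choose successively
\[
x_k\in W(\theta_k)\cap E,\qquad \phi_k:=\arcsin x_k,\qquad \theta_{k+1}:=\phi_k-\alpha .
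\]
From $x_k\in W(\theta_k)$ we get $\theta_k-\alpha<\phi_k<\theta_k+\alpha$, the second inequality being automatic if $\theta_k+\alpha>\frac{\pi}{2}$. Thus $\theta_k-2\alpha<\theta_{k+1}<\theta_k$. By (\ref{late}), $\theta_k$ stays in $[\frac{\pi}{6},\Theta]$ for $k\leq N$, so $x_0,\ldots,x_N$ can all be chosen.

These points are strictly decreasing, because $x_{k+1}<\sin(\theta_{k+1}+\alpha)=x_k$. Two of the $N+1$ points lie in the same progression $E_j$, and therefore
\begin{equation}\label{pigeon}
x_0-x_N\geq2\sin\alpha .
\end{equation}
On the other hand, $\beta+N\alpha<\phi_0<\frac{\pi}{2}$ and $\phi_N>\phi_0-2N\alpha>-\frac{\pi}{2}$. Hence
\begin{align*}
x_0-x_N&<\sin\phi_0-\sin(\phi_0-2N\alpha)=2\sin N\alpha\,\cos(\phi_0-N\alpha)\\
&<2\sin N\alpha\,\cos\beta=2\sin\alpha,
\end{align*}
which contradicts (\ref{pigeon}).
\end{proof}

\section{Qubits with different frequencies and bounds}\label{different}

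\subsection{A general estimate}

Let $\gamma_{min}:=\min_j\gamma_j$, and let $T_*$ be the smallest $T\geq\frac{\pi}{2\gamma_{min}}$ such that
\begin{equation}\label{budget}
\sum_{j=1}^N h(\gamma_jT)\leq\pi .
\end{equation}
Let $L$ be the sum of the periods $\frac{2\pi}{\nu}$ over the {\it distinct} values $\nu$ among $|\nu_1|,\ldots,|\nu_N|$. Thus $T_*$ depends only on the bounds, and $L$ only on the frequencies.

\begin{theorem}\label{general}
For arbitrary nonzero Larmor frequencies, arbitrary bounds and arbitrary final conditions, every interval $[T,T+L]$ with $T\geq T_*$ contains an admissible time. In particular $D\leq T_*+L$. If $|\nu_j|=\nu$ for every $j$, then
\[
T_*\leq D\leq T_*+\frac{2\pi}{\nu}.
\]
\end{theorem}

For a common bound $\gamma$ we have $T_*=\frac{\pi}{2\gamma}$ if $N=1$, and $T_*=\frac{\pi}{\gamma}\sqrt{1-1/N^2}$ if $N\geq2$. The leading term in Corollary \ref{asym} is therefore the largest possible for any fixed nonzero frequencies.

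\begin{proof}
Since the admissible times form a closed set, we may assume $T>T_*$. Then the inequality (\ref{budget}) is strict. For each distinct value $\nu$ among the $|\nu_j|$, let $V_\nu$ be uniformly distributed on $[0,\frac{2\pi}{\nu}]$, these random variables being independent. Set $S:=T+\sum_\nu V_\nu\in[T,T+L]$. For each $j$, the angle $\nu_jS$ is uniformly distributed modulo $2\pi$, as one sees by conditioning on all the variables except $V_{|\nu_j|}$.

If $S$ is inadmissible, part 2 of Lemma \ref{test} gives an index $j$ with
\[
\|\nu_jS-\chi_j\|<h(\gamma_jS)\leq h(\gamma_jT).
\]
The probability that this happens for some $j$ is at most $\frac1\pi\sum_jh(\gamma_jT)<1$. Hence some value of $S$ is admissible.

For the lower bound we may again assume $\nu_j=\nu$. If $T_*=\frac{\pi}{2\gamma_{min}}$, apply part 3 of Lemma \ref{test} to a qubit with bound $\gamma_{min}$. Otherwise (\ref{budget}) is an equality at $T_*$. We can then choose diagonal final conditions such that the closed arcs with centers $\chi_j$ and positive half lengths $h(\gamma_jT_*)$ cover the circle. For $T<T_*$, each of these arcs lies inside the open arc with the same center and half length $h(\gamma_jT)$. So (\ref{block}) holds for some $j$, and $T$ is inadmissible.
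\end{proof}

\begin{remark}
The order of the threshold in Corollary \ref{asym} cannot be lowered by using different frequencies. Assume $\gamma_j=\gamma$ and $|\nu_j|\geq\nu$, and take $S$ uniform on $[T,T+\frac{2\pi}{\nu}]$, where $h(\gamma T)=\frac{\pi}{2N}$. This interval is covered by whole periods of qubit $j$ with less than twice its length, so qubit $j$ excludes $S$ with probability less than $\frac1N$. Hence $D\leq\frac{\pi}{\gamma}\sqrt{1-1/(4N^2)}+\frac{2\pi}{\nu}$, which is smaller than $\frac{\pi}{\gamma}$ whenever $N\leq\frac14\sqrt{\nu/\gamma}$.
\end{remark}

\begin{remark}
Suppose that $X_{f,j}$ and $-X_{f,j}$ are regarded as the same gate. Then (\ref{block}) is replaced by the same inequality for both $\chi_j$ and $\chi_j+\pi$. This confines $\nu_jT$ to an arc modulo $\pi$ of length $(2h(\gamma_jT)-\pi)_+$, where $x_+:=\max\{x,0\}$. Theorem \ref{general} and its proof remain valid with these lengths in place of $h(\gamma_jT)$ in (\ref{budget}). For a common bound and $N\geq2$, one finds $T_*=\frac{\pi}{2\gamma N}\sqrt{(N-1)(3N+1)}$.
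\end{remark}

\subsection{The limit of weak controls}

For given frequencies, the leading term of $D$ depends on their arithmetic. For $\chi=(\chi_1,\ldots,\chi_N)$, define
\[
\kappa(\chi):=\sup_{T\geq0}\,\min_j\|\nu_jT-\chi_j\|,\qquad \kappa_*:=\inf_\chi\kappa(\chi).
\]

\begin{proposition}\label{weak}
Fix nonzero $\nu_1,\ldots,\nu_N$ and let $\gamma_j=\gamma\to0^+$. For fixed diagonal final conditions, $\gamma T_s\to\sqrt{\pi^2-\kappa(\chi)^2}$. Moreover
\[
\gamma D\to\max\Big\{\frac{\pi}{2},\ \sqrt{\pi^2-\kappa_*^2}\Big\}.
\]
\end{proposition}

\begin{proof}
For diagonal final conditions, an admissible $T$ satisfies $h(\gamma T)\leq\kappa(\chi)$. Together with part 3 of Lemma \ref{test}, this gives both lower bounds, for every $\gamma$.

The closure $G$ of the orbit $\{(\nu_1T,\ldots,\nu_NT):T\geq0\}$ in the torus is a compact group. Given $\epsilon>0$, there is $L_\epsilon$ such that the part of the orbit with $T\in[0,L_\epsilon]$ is $\epsilon$-dense in $G$. By translation, the same holds for every interval of length $L_\epsilon$. Let $s\in[0,\pi]$ satisfy $h(s)=(\kappa(\chi)-\epsilon)_+$. Then $[\frac{s}{\gamma},\frac{s}{\gamma}+L_\epsilon]$ contains a time at which (\ref{block}) fails for all $j$. So $\gamma T_s\leq s+\gamma L_\epsilon$ for diagonal final conditions. For arbitrary ones, the same holds with $\max\{s,\frac{\pi}{2}\}$ in place of $s$. Since $L_\epsilon$ does not depend on $\chi$, we conclude by letting $\gamma\to0$ and then $\epsilon\to0$.
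\end{proof}

\begin{remark}
For rationally independent frequencies $\kappa_*=\pi$, so that $\gamma D\to\frac{\pi}{2}$, as for a single qubit. In general, $\frac{\kappa_*}{2\pi}$ is the quantity studied in the shifted lonely runner problem \cite{BCS}, and Schoenberg's theorem \cite{Sch} is the inequality $\kappa_*\geq\frac{\pi}{N}$. The lonely runner conjecture (see \cite{PS}) asserts that $\kappa(0)\geq\frac{2\pi}{N+1}$ for all distinct nonzero frequencies. By Proposition \ref{weak}, it is equivalent to the following statement: for such frequencies, and with every final condition equal to $-{\bf 1}$,
\[
\lim_{\gamma\to0^+}\gamma T_s\leq\pi\sqrt{1-\frac{4}{(N+1)^2}} .
\]
\end{remark}

\section{Complexity of the minimum time synchronization problem}\label{complexity}

We now consider phase gates and a common bound. An {\it instance} consists of rational numbers $g>0$, $f_j\neq0$ and $\xi_j$, $j=1,\ldots,N$, written in binary with total length $\ell$. They specify
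\[
\gamma_j=2\pi g,\qquad \nu_j=2\pi f_j,\qquad X_{f,j}={\rm diag}(e^{2\pi i\xi_j},e^{-2\pi i\xi_j}).
\]
The {\it decision problem} asks whether $T_s\leq\bar T$, for a given rational $\bar T\geq0$.

\begin{theorem}\label{hard}\leavevmode
\begin{enumerate}
\item The decision problem is NP-complete.
\item For every fixed $\epsilon\in(0,1)$, it is NP-hard to approximate $T_s$ within a factor $2^{\ell^{1-\epsilon}}$.
\item For every fixed $N$, the decision problem is solvable in polynomial time.
\end{enumerate}
The hardness statements hold even if all the final conditions but one are the identity.
\end{theorem}

Let $\langle x\rangle$ be the distance from $x$ to $\ZZ$. For $0\leq T\leq\frac{1}{2g}$, let $w=w(T)\in[0,\frac12]$ be the solution of
\begin{equation}\label{w}
w(1-w)=g^2T^2 .
\end{equation}
Then $g^2T^2\leq w\leq2g^2T^2$ and $h(2\pi gT)=\pi-2\pi w$. Since $\chi_j=2\pi\xi_j+\pi$, Lemma \ref{test} shows that such a $T$ is admissible if and only if
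\begin{equation}\label{dioph}
\langle f_jT-\xi_j\rangle\leq w(T),\qquad j=1,\ldots,N .
\end{equation}

We shall reduce from {\sc Partition}, which is NP-complete \cite{GJ}: given positive integers $a_1,\ldots,a_n$, decide whether $\sum_ia_iz_i=0$ for some signs $z_i=\pm1$. In the construction below, one slow qubit allows only a very short interval of times around $T=1$, and then no other time for a long while. The remaining qubits read the signs $z_i$ from the digits of $T-1$ and test them.

\begin{lemma}\label{gap}
Let $A:=\sum_ia_i$, let $M\geq4$ be an integer, and set
\[
g:=\frac{1}{10AM^2},\qquad K:=\frac{2}{g^2}=200A^2M^4 .
\]
Consider $N=2n+2$ qubits. The first has $f=\xi=\frac1M$. The others have $\xi=0$, and their values of $f$ are
\[
\frac{K^{i+1}+1}{2}\quad(1\leq i\leq n),\qquad K^i\quad(1\leq i\leq n),\qquad 3\sum_{i=1}^na_iK^i .
\]
If {\sc Partition} has a solution, then $T_s<2$. Otherwise $T_s>\frac M2$.
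\end{lemma}

\begin{proof}
All the times considered are at most $\frac M2<\frac1{2g}$. Write $T=1+t$. Since $K$ is an even integer, (\ref{dioph}) becomes
\begin{align}
\langle t/M\rangle&\leq w,\label{c1}\\
\big\langle(K^{i+1}t+1+t)/2\big\rangle&\leq w\qquad(1\leq i\leq n),\label{c2}\\
\langle K^it\rangle&\leq w\qquad(1\leq i\leq n),\label{c3}\\
\Big\langle3\sum_ia_iK^it\Big\rangle&\leq w.\label{c4}
\end{align}

Assume $\sum_ia_iz_i=0$, and take $t:=\sum_iz_iK^{-i-1}$. Then $|t|\leq2/K^2$, and
\begin{equation}\label{digits}
K^{i+1}t\equiv z_i+e_i\pmod K
\end{equation}
with $|e_i|\leq2/K$. The left sides of (\ref{c1})--(\ref{c4}) are at most
\[
\frac{2}{K^2},\qquad\frac1K+\frac1{K^2},\qquad\frac1K+\frac2{K^2},\qquad\frac{6A}{K^2},
\]
respectively. All of these are smaller than $\frac{3}{2K}$, while $w\geq2T^2/K>\frac{3}{2K}$. So $T$ is admissible, and $T_s<2$.

Conversely, assume that some $T\leq\frac M2$ is admissible. Then
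\[
w\leq2g^2T^2\leq\frac{M^2}{K}\leq\frac1{3200A}.
\]
Since $|t|\leq\frac M2$, condition (\ref{c1}) gives $|t|\leq Mw\leq M^3/K\leq\frac1{800A}$. Going back to (\ref{w}), we obtain
\[
w=\frac{2(1+t)^2}{K(1-w)}<\frac{2.1}{K}.
\]
By (\ref{c2}), $K^{i+1}t=b_i+e_i$, where $b_i$ is an odd integer and $|e_i|\leq2w+|t|<\frac1{100A}$. By (\ref{c3}), $b_i+e_i$ is within $2.1$ of a multiple of $K$. Thus $b_i$ is at distance less than $3$ from a multiple of $K$, and this distance is odd. Hence (\ref{digits}) holds with $z_i=\pm1$, and
\[
3\sum_ia_iK^it\equiv\frac3K\sum_ia_i(z_i+e_i)\pmod1 .
\]
The right side has absolute value less than $\frac12$. Therefore (\ref{c4}) gives $3|\sum_ia_iz_i|<2.1+0.03$, which forces $\sum_ia_iz_i=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hard}]
Lemma \ref{gap} with $M=4$ and $\bar T=2$ shows that the decision problem is NP-hard.

For part 2, let $\lambda$ be the length of the {\sc Partition} instance. Fix a positive integer $c$ with $(c+2)(1-\epsilon)<c$, and take $M=2^{\lambda^c}$. The instance of Lemma \ref{gap} is constructed in polynomial time, and its length is $\ell=O(n^2\log K)=O(\lambda^{c+2})$. For large $\lambda$, the ratio $\frac M4$ between the two cases of the lemma exceeds the square of $2^{\ell^{1-\epsilon}}$. An approximation within this factor would therefore decide {\sc Partition}.

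It remains to prove membership in NP and part 3. If $\bar T\geq\frac1{2g}$, the answer is yes by (\ref{reach}). Otherwise, consider the rational polytope ${\cal P}$ of the points $(k,T,y)\in\mathbb{R}^N\times\mathbb{R}^2$ such that
\[
0\leq T\leq\bar T,\qquad0\leq y\leq\tfrac12,\qquad|f_jT-\xi_j-k_j|\leq y\quad(1\leq j\leq N).
\]
The function $y(1-y)$ increases on $[0,\frac12]$. Hence, by (\ref{w}) and (\ref{dioph}), $T_s\leq\bar T$ if and only if
\[
C(T,y):=y(1-y)-g^2T^2\leq0
\]
at some point of ${\cal P}$ with $k\in\ZZ^N$. The function $C$ is concave. For a given $k$, it is therefore enough to evaluate it at the vertices of a polygon with $O(N)$ sides. So $k$, whose length is polynomial, is a certificate, and the problem is in NP.

By concavity again, it is enough to evaluate $C$ at the vertices of the convex hull of ${\cal P}\cap(\ZZ^N\times\mathbb{R}^2)$. By \cite[Theorem 5]{HOW}, for a rational polytope given by inequalities, the vertices of such a mixed-integer hull can be computed in polynomial time when the numbers of integer and real variables are fixed. This proves part 3.
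\end{proof}

\begin{remark}
The exponent in part 2 is essentially optimal. If all the $\xi_j$ are integers, then $T_s=0$. Otherwise, (\ref{dioph}) and $w\leq gT$ give $\max_j\frac{\langle\xi_j\rangle}{|f_j|+g}\leq T_s\leq\frac1{2g}$, which determines $T_s$ within a factor $2^{O(\ell)}$.
\end{remark}

\begin{remark}
The hardness is of the weak type: it requires large ratios $|\nu_j|/\gamma_j$. For a phase gate, the times satisfying (\ref{block}) form the intervals
\[
\{T\geq0:(\nu T-c)^2+\gamma^2T^2<\pi^2\},\qquad c\in\chi+2\pi\ZZ .
\]
For $\nu>0$, such an interval is empty unless $-\pi<c<\pi+\pi\nu/\gamma$, and the case $\nu<0$ is symmetric. Each iteration of the algorithm in \cite[Section 5]{AD} moves the current time forward to the right endpoint of one of these intervals. For phase gates, that algorithm therefore stops after at most $\sum_j\big(2+\frac{|\nu_j|}{2\gamma_j}\big)$ iterations. For our instances the endpoints are roots of rational quadratic equations, so the decision problem is polynomial when the ratios are polynomially bounded.
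\end{remark}

\section*{Appendix: Proof of Lemma \ref{test}}

Set $s:=\gamma T$ and $h:=h(s)$, and note that $e^{-i\nu T}P_f=-re^{i(\chi-\nu T)}$. Parts 1 and 2 are immediate from (\ref{reach}) if $s=0$ or $s\geq\pi$. For these parts we therefore assume $0<s<\pi$.

\subsection*{1. Diagonal final conditions}

On the curve (\ref{front}) we have $|z|^2=1-\frac{s^2}{q^2}\sin^2q$, with $s\leq q\leq\pi$. So ${\cal F}_s$ meets the unit circle only at its endpoints $-e^{\pm ih}$. The points of $\Omega_s$ on the circle form the closed arc between these endpoints which contains $1$. This arc is $\{-e^{i\psi}:\|\psi\|\geq h\}$, and the claim follows from (\ref{reach}).

\subsection*{2. Arbitrary final conditions, with $s\geq\frac{\pi}{2}$}

Let $0\leq p\leq h$. Then $0\leq\pi-q\leq\frac{\pi}{2}$, and
\[
-z(p)=e^{ip}\Big(\cos(\pi-q)+i\,\frac pq\sin(\pi-q)\Big).
\]
Since $0\leq\frac pq\leq1$, the second factor is either zero or has argument in $[0,\pi-q]$. Moreover,
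\[
p+\pi-q=\pi-\frac{s^2}{q+p}\leq\pi-\frac{s^2}{\pi+h}=h .
\]
Thus $-z(p)$ is zero or has argument in $[0,h]$. Since $z(-p)=\overline{z(p)}$, the whole curve ${\cal F}_s$ avoids the sector
\[
\{-\rho e^{i\psi}:0<\rho\leq1,\ \|\psi\|>h\}.
\]
This sector is connected and contains $1$. It is therefore contained in $\Omega_s$, together with its closure. By (\ref{reach}), $X_f\in{\cal R}(T)$ whenever (\ref{block}) fails.

\subsection*{3. Final conditions with $r=0$}

Let $Q(t)$ be the $(2,1)$ entry of $X(t)$. From (\ref{sys}), $\frac{d}{dt}|Q|\leq\gamma\sqrt{1-|Q|^2}$ almost everywhere, and $Q(0)=0$. Hence $|Q(T)|\leq\sin\gamma T<1$ for $\gamma T<\frac{\pi}{2}$, whereas $r=0$ requires $|Q(T)|=1$. \qed

\begin{thebibliography}{99}

\bibitem{AD} F. Albertini and D. D'Alessandro, Time optimal simultaneous control of two level quantum systems, {\it Automatica} 74 (2016), 55--62; arXiv:1510.07091.

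\bibitem{AD0} F. Albertini and D. D'Alessandro, Minimum time optimal synthesis for a control system on $SU(2)$, arXiv:1407.7491.

\bibitem{BCS} M. Blanco, F. Criado and F. Santos, Coloopless zonotopes and counterexamples to the shifted lonely runner conjecture, arXiv:2603.24784.

\bibitem{BP} D. I. Bondar and A. N. Pechen, Uncomputability and complexity of quantum control, arXiv:1907.10082.

\bibitem{ER} F. Eisenbrand and T. Rothvo\ss, New hardness results for Diophantine approximation, in {\it Approximation, Randomization, and Combinatorial Optimization}, Springer, 2009.

\bibitem{GJ} M. R. Garey and D. S. Johnson, {\it Computers and Intractability}, Freeman, 1979.

\bibitem{HOW} R. Hildebrand, T. Oertel and R. Weismantel, Note on the complexity of the mixed-integer hull of a polyhedron, {\it Oper. Res. Lett.} 43 (2015); arXiv:1412.2520.

\bibitem{Ji} Y. Ji, J. Bian, M. Jiang, D. D'Alessandro and X. Peng, Time-optimal control of independent spin-1/2 systems under simultaneous control, arXiv:1810.07905.

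\bibitem{John} F. John, The Dirichlet problem for a hyperbolic equation, {\it Amer. J. Math.} 63 (1941), 141--154.

\bibitem{Lag} J. C. Lagarias, The computational complexity of simultaneous Diophantine approximation problems, {\it SIAM J. Comput.} 14 (1985), 196--209.

\bibitem{PS} G. Perarnau and O. Serra, The lonely runner conjecture turns 60, {\it Comput. Sci. Rev.} 58 (2025), 100798.

\bibitem{Rom} R. Romano, Geometric analysis of minimum time trajectories for a two-level quantum system, arXiv:1410.4906.

\bibitem{RD} R. Romano and D. D'Alessandro, Minimum time control of a pair of two-level quantum systems with opposite drifts, arXiv:1504.07219.

\bibitem{Sch} I. J. Schoenberg, Extremum problems for the motions of a billiard ball II. The $L_\infty$ norm, {\it Indag. Math.} 38 (1976), 263--279.

\end{thebibliography}

\end{document}
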